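\documentclass{article}
\usepackage[utf8]{inputenc}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Exact breakdown point of fast algorithms for least trimmed squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The least trimmed squares (LTS) estimator resists up to $50\%$ outliers, but the algorithms used in practice return only local solutions.
We determine exactly how many outliers these solutions tolerate when the covariates are Gaussian and the responses are corrupted adversarially.
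Below an explicit critical fraction, every local minimizer has a nearly minimax error.
Above it, the FAST-LTS algorithm breaks down even with exponentially many random starts.
The critical fraction is about $3.7\%$ when the nominal breakdown point is $50\%$ and about $8.8\%$ when it is $25\%$, and it never exceeds $1/8$.
We also obtain the exact, smaller critical fraction for local minimizers of the trimmed-regularized reformulation.
For the high-dimensional sparse LTS, one outlier can create a bad local minimizer, but continuation in the penalty parameter restores the same critical fractions with a sample size of order $s\log(dn)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The main reason to trim residuals in regression is to obtain a high breakdown point.
Given responses $y\in\R^n$ and covariates $X=(x_1,\ldots,x_n)^\top\in\R^{n\times d}$, consider
\begin{equation}\label{problem:SLTS}
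    \underset{\beta_0\in\R,\beta\in\R^d}{\mbox{minimize}} \quad \frac{1}{4}T_h(y-\beta_0\bm{1}-X\beta)+\lambda\|\beta\|_1,
\end{equation}
where $T_h(r)$ is the sum of the $h$ smallest values among $r_1^2,\ldots,r_n^2$.
This is the least trimmed squares (LTS) of \citet{rousseeuw1984least} if $\lambda=0$, and the sparse LTS (SLTS) of \citet{alfons2013sparse} if $\lambda>0$.
For $h\approx\kappa n$ with $\kappa\ge1/2$, a global minimizer has the nominal breakdown point $1-\kappa$.

Global minimizers can be computed only for small or low-dimensional problems \citep{meng2026computation}.
The standard substitute is the FAST-LTS \citep{rousseeuw2006computing}.
It draws many random \emph{elemental sets} of $d+1$ samples, fits each of them exactly, and improves the fits by \emph{concentration steps} (C-steps).
A C-step selects the $h$ smallest absolute residuals and refits the model on those samples.
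For the SLTS, \citet{yagishita2024fast} introduced the sparse trimmed-regularized least squares (STRLS)
\begin{equation}\label{problem:STRLS}
    \underset{\beta_0\in\R,\beta\in\R^d,\alpha\in\R^n}{\mbox{minimize}} \quad \frac{1}{2}\|y-\beta_0\bm{1}-X\beta-\alpha\|_2^2+\frac{1}{2}T_h(\alpha)+\lambda\|\beta\|_1 \eqqcolon L(\beta_0,\beta,\alpha),
\end{equation}
whose global minimizers correspond to those of \eqref{problem:SLTS}, and proved that the proximal gradient method (PGM) converges linearly to a local minimizer of it.
This leaves a statistical question open: how much of the robustness of the global minimizer do such outputs retain?

\citet{hawkins2002inconsistency} pointed out that resampling algorithms need not inherit the properties of the estimators they approximate.
On the positive side, \citet{bhatia2015robust} showed that C-steps recover the regression vector from Gaussian covariates when a fraction less than $1/65$ of the responses is corrupted.
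Later analyses \citep{shen2019learning,awasthi2022trimmed,pensia2025robust} cover broader models and also require a sufficiently small fraction.
\citet{karmalkar2019compressed} observed a tolerance larger than $1/65$ in an experiment.
The exact threshold is known for the convex $\ell_1$ regression, where it is about $0.239$ \citep{dwork2007price,karmalkar2019compressed}.
General results on stationary points of nonconvex estimators \citep{loh2015regularized,mei2018landscape} concern smooth losses and do not give breakdown thresholds.
To our knowledge, no exact threshold has been established for the FAST-LTS or for local minimizers of \eqref{problem:SLTS} and \eqref{problem:STRLS}.

This paper finds these thresholds for Gaussian covariates and adversarial responses.
We define explicit numbers $\eps_1(\kappa)$ and $\eps_2(\kappa)$ with the following properties.
Below $\eps_1(\kappa)$, C-steps approach the true parameter from every initial point at a dimension-free linear rate, and every fixed point has a nearly minimax error.
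Above $\eps_1(\kappa)$, a single contamination defeats $e^{cd}$ random elemental starts simultaneously.
Thus $\eps_1(\kappa)$ is the breakdown point of the FAST-LTS in high dimension.
Since $\eps_1(1/2)\approx0.037$ and $\eps_1(3/4)\approx0.088$, trimming more can make the algorithm less robust, and no choice of $h$ comes close to the threshold of the $\ell_1$ regression.
The number $\eps_2(\kappa)$ is the exact threshold for local minimizers of the STRLS.
These can be inconsistent even without outliers, but a restart rule removes both the inconsistency and the loss in robustness.
Both thresholds carry over to the SLTS with $d\gg n$ when $\lambda$ is decreased gradually.

After fixing the notation, we describe local minimizers and define the thresholds in Section \ref{sec:stable}.
Section \ref{sec:main} states the main results, first for the LTS and then for the SLTS.
Section \ref{sec:values} evaluates the thresholds, and Section \ref{sec:conclusion} discusses the scope of the results.
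The longer proofs are in Appendix \ref{sec:proofs}.

\subsection{Notation and Preliminaries}
We fix $\kappa\in[1/2,1)$ and set $h=\lfloor\kappa n\rfloor$.
Let $[n]=\{1,\ldots,n\}$, $\theta=(\beta_0,\beta)$, $z_i=(1,x_i)$, $Z=(\bm{1},X)$, and $r(\theta)=y-Z\theta$.
For $A\subset[n]$, $r_A$ and $Z_A$ consist of the entries and rows indexed by $A$.
The density and distribution function of $N(0,1)$ are $\varphi$ and $\Phi$, and
\[
    Q(p)\coloneqq\Phi^{-1}\big((1+p)/2\big)
\]
is the quantile function of its absolute value.

Throughout, $x_i\sim N(0,\Sigma)$ and $e_i\sim N(0,1)$, $i\in[n]$, are all independent, and $\Sigma$ is positive definite.
Given $\theta^*=(\beta_0^*,\beta^*)$ and $\sigma\ge0$, we call $y$ \emph{$\eps$-contaminated} if there is $O\subset[n]$ with $|O|\le\eps n$ such that
\[
    y_i=z_i^\top\theta^*+\sigma e_i \quad (i\notin O).
\]
Both $O$ and $y_O$ may depend on $X$, $e$, and $\theta^*$.
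Indices outside $O$ are called clean.
Errors $u=(u_0,\bar u)\in\R\times\R^d$ are measured by
\[
    \|u\|\coloneqq(u_0^2+\bar u^\top\Sigma\bar u)^{1/2}=\big(\E(z_1^\top u)^2\big)^{1/2}.
\]
We write $\tilde\eps\coloneqq\eps\sqrt{\log(1/\eps)}$, with $\tilde\eps=0$ for $\eps=0$.
The positive constants $c$ and $C$ may change from line to line.

\section{Local minimizers and the critical fraction}\label{sec:stable}
We first describe the outputs of the different algorithms in a common form.
Let
\[
    F_\lambda(\theta,\Lambda)\coloneqq\frac14\|r_\Lambda(\theta)\|_2^2+\lambda\|\beta\|_1.
\]
For $\omega\ge1$, a set $\Lambda\subset[n]$ of size $h$ is \emph{$\omega$-admissible} for $r\in\R^n$ if
\begin{equation}\label{eq:admissible}
    \max_{i\in\Lambda}|r_i|\le\omega\min_{j\notin\Lambda}|r_j|.
\end{equation}
A pair $(\theta,\Lambda)$ is \emph{$\omega$-stable} if $\theta$ minimizes $F_\lambda(\cdot,\Lambda)$ and $\Lambda$ is $\omega$-admissible for $r(\theta)$.
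It is \emph{strictly} $\omega$-stable if, in addition, \eqref{eq:admissible} is strict.
The $1$-stable pairs are the pairs at which C-steps terminate.

\begin{proposition}\label{prop:stable}
Let $\lambda\ge0$.
\begin{enumerate}[(i)]
    \item Every local minimizer $\theta$ of \eqref{problem:SLTS} belongs to a $1$-stable pair.
    Every strictly $1$-stable pair gives a local minimizer of \eqref{problem:SLTS}.
    \item For every local minimizer $(\theta,\alpha)$ of \eqref{problem:STRLS}, there is a $2$-stable pair $(\theta,\Lambda)$ with $L(\theta,\alpha)=F_\lambda(\theta,\Lambda)$ and
    \begin{equation}\label{eq:alpha}
        \alpha_i=r_i(\theta)/2 \quad (i\in\Lambda), \qquad \alpha_i=r_i(\theta) \quad (i\notin\Lambda).
    \end{equation}
    Every strictly $2$-stable pair gives a local minimizer of \eqref{problem:STRLS} through \eqref{eq:alpha}.
\end{enumerate}
\end{proposition}

\begin{proof}
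Both objectives are minima of finitely many convex functions indexed by $\Lambda$.
A local minimizer of such a minimum minimizes every active piece.
Conversely, a minimizer of a piece is a local minimizer if no other piece is active there.
For \eqref{problem:SLTS}, the pieces are $F_\lambda(\cdot,\Lambda)$, which proves (i).
For \eqref{problem:STRLS}, they are obtained by replacing $T_h(\alpha)$ with $\|\alpha_\Lambda\|_2^2$.
Minimizing such a piece over $\alpha$ gives \eqref{eq:alpha} and the value $F_\lambda(\theta,\Lambda)$.
The piece is active at this $\alpha$ exactly when \eqref{eq:admissible} holds with $\omega=2$, and it is the only active piece when the inequality is strict.
\end{proof}

A local minimizer of the STRLS may therefore keep a residual that is almost twice as large as a trimmed one.
The PGM of \citep{yagishita2024fast} can stop at such points.
Indeed, at \eqref{eq:alpha}, its gradient step with inverse stepsize $\eta_\alpha$ changes $\alpha_i$ to $(1+1/\eta_\alpha)r_i/2$ for $i\in\Lambda$ and leaves the other entries unchanged.
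If the pair is strictly $2$-stable and $\eta_\alpha$ is large, the proximal step selects $\Lambda$ again and returns $\alpha$.

We now define the thresholds.
For $t=(t_0,t_1,t_2)\in[0,1]^3$ with $t_0+t_1+t_2<1-\kappa$, put
\begin{equation}\label{eq:pmB}
    p=\kappa+t_0-t_2,\qquad m=\kappa-t_1-t_2,\qquad B=[p-t_1,p]\cup[1-t_2,1].
\end{equation}
Then $0<m\le p-t_1\le p<1-t_2$.
For $0\le\eps<1-\kappa$, let
\begin{equation}\label{eq:Gamma}
    \Gamma(\kappa,\eps)\coloneqq\max_{t_0+t_1+t_2\le\eps}\frac{Q(p)\int_BQ}{\int_0^mQ^2}.
\end{equation}
This function is continuous in $\eps$ and vanishes at $\eps=0$.
It is strictly increasing, because raising $t_1$ raises the ratio.
The \emph{critical fraction} is
\[
    \eps_\omega(\kappa)\coloneqq\sup\{\eps\in[0,1-\kappa)\mid\omega\Gamma(\kappa,\eps)<1\}.
\]

To interpret \eqref{eq:Gamma}, take a wrong fit and rank the samples by the absolute residuals they would have without contamination.
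The clean samples with ranks in $[0,m]$ pull the fit toward the truth, and the denominator measures this pull.
The outliers with ranks in $B$ push it away with the largest residual that escapes trimming, namely $\omega Q(p)$.
A further fraction $t_0$ of outliers is trimmed.

\section{Breakdown point of fast algorithms}\label{sec:main}
Below the critical fraction, there are no bad local solutions.

\begin{theorem}\label{thm:below}
Let $\lambda=0$, $\omega\ge1$, and $0\le\eps\le\bar\eps<\eps_\omega(\kappa)$.
There are $C>0$ and $c\in(0,1)$, depending only on $\kappa$, $\omega$, and $\bar\eps$, with the following property.
If $n\ge Cd$, then with probability at least $1-1/n$ the following hold simultaneously for all $\theta^*$, all $\sigma\ge0$, and all $\eps$-contaminated $y$.
\begin{enumerate}[(i)]
    \item Every $\omega$-stable pair satisfies $\|\theta-\theta^*\|\le C\sigma$.
    \item Every $1$-stable pair satisfies
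    \[
        \|\theta-\theta^*\|\le C\sigma\bigg(\sqrt{\frac{d+\log n}{n}}+\tilde\eps\bigg).
    \]
    \item From any $\theta^{(0)}$, the C-step iterates satisfy $\|\theta^{(k)}-\theta^*\|\le C(1-c)^k\|\theta^{(0)}-\theta^*\|+C\sigma$.
\end{enumerate}
\end{theorem}

In particular, recovery is exact when $\sigma=0$.
The bound in (ii) matches the minimax lower bound $\sigma(\sqrt{d/n}+\eps)$ for this contamination model \citep[Section 5.1]{diakonikolas2026robust} up to logarithmic terms.
The next theorem shows that the critical fraction cannot be improved, and that random restarts do not help.

\begin{theorem}\label{thm:above}
Let $\omega\ge1$, $\eps_\omega(\kappa)<\eps<1-\kappa$, $\Sigma=I$, and $\theta^*=(0,M,0,\ldots,0)$, where $M>0$ and $M\ge n\sigma$.
There are $C,c>0$, depending only on $\kappa$, $\omega$, and $\eps$, such that each of the following holds for a suitable $\eps$-contaminated $y$.
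\begin{enumerate}[(i)]
    \item Let $\lambda=0$ and $n\ge Cd$.
    With probability at least $1-C/n$, some pair $(0,\Lambda)$ is strictly $\omega$-stable.
    \item Let $d$ be arbitrary.
    With probability at least $1-C/n$, some pair $(0,\Lambda)$ with $\|y_\Lambda\|_2\le CM\sqrt n$ is strictly $\omega$-stable for all $\lambda\ge CM\sqrt{n\log(dn)}$.
    \item Let $\omega=1$, $\lambda=0$, and $n\ge Cd$.
    Choose at most $e^{cd}$ elemental sets independently of the data.
    With probability at least $1-C/n-Ce^{-cd}$, every point $\theta$ obtained from any of the elemental fits by one or more C-steps satisfies $\|\theta-\theta^*\|\ge M/2$.
\end{enumerate}
\end{theorem}

Here $M$ can be arbitrarily large.
For $\lambda=0$, the special form of $\Sigma$ and $\theta^*$ is no restriction, by affine and regression equivariance.
The adversary in (iii) does not know the elemental sets.
The reason it succeeds is that an elemental fit containing outliers is very long and points in an uninformative direction.
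The first C-step therefore selects an almost random subsample and lands near the ordinary least squares fit.
A small additional group of outliers places that fit inside a region that C-steps never leave.

The remaining range $\eps>1-\kappa$ is elementary.
If $M$ is added to $n-h+1$ responses, every $\Lambda$ contains one of them, and the optimality condition $\sum_{i\in\Lambda}r_i=0$ for the intercept forces the error to diverge as $M\to\infty$.
Hence, for $n\ge Cd$ and $d\to\infty$, \emph{the breakdown point of the FAST-LTS with any subexponential number of starts is exactly $\eps_1(\kappa)$}.
By Proposition \ref{prop:stable}, $\eps_1(\kappa)$ and $\eps_2(\kappa)$ are also the exact thresholds for local minimizers of \eqref{problem:SLTS} and \eqref{problem:STRLS} with $\lambda=0$.

The distinction between parts (i) and (ii) of Theorem \ref{thm:below} is necessary.

\begin{proposition}\label{prop:inconsistent}
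Let $\lambda=0$, $\eps=0$, $\sigma>0$, $\Sigma=I$, and let $d$ be fixed.
There is $b>0$, depending only on $\kappa$, such that with probability tending to one as $n\to\infty$, \eqref{problem:STRLS} has a local minimizer with $\|\beta-\beta^*\|_2\ge b\sigma/2$.
\end{proposition}

This defect has a simple remedy, which we call the \emph{restart rule}.
If a local minimizer of \eqref{problem:STRLS} does not give a $1$-stable pair, replace $\alpha$ by an element of $\prox_{\frac12T_h}(r(\theta))$, that is, by a minimizer of $L(\theta,\cdot)$, and resume the descent.
By \citep[Proposition 2.1]{yagishita2024fast}, the new value is $\frac14T_h(r(\theta))+\lambda\|\beta\|_1$, which is strictly smaller than $F_\lambda(\theta,\Lambda)$.
Stable pairs have only finitely many objective values, so a $1$-stable pair is reached after finitely many restarts.

\subsection{Extension to sparse LTS in high dimension}
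When $d\ge n$, Theorem \ref{thm:below} has no literal analogue.

\begin{proposition}\label{prop:one-outlier}
Let $d\ge n\ge4$ and $\lambda>0$, and add $M$ to the first entry of an uncontaminated response vector.
With probability tending to one as $M\to\infty$, both \eqref{problem:SLTS} and \eqref{problem:STRLS} have a local minimizer with slope $\beta_M$, where $\|\beta_M-\beta^*\|_2\to\infty$.
\end{proposition}

\begin{proof}
Take $\Lambda=[h]$ and a minimizer $\theta_M$ of $F_\lambda(\cdot,\Lambda)$ that depends only on the samples in $\Lambda$.
Optimality gives $\|Z_\Lambda^\top r_\Lambda\|_\infty\le2\lambda$.
Since $Z_\Lambda$ has full row rank almost surely, $r_\Lambda$ is bounded in $M$.
Thus $(x_1-x_2)^\top\beta_M\to\infty$.
Given the samples in $\Lambda$, each other residual is Gaussian with a variance tending to infinity.
The pair is therefore strictly $1$-stable with probability tending to one, and Proposition \ref{prop:stable} applies.
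\end{proof}

These solutions nearly interpolate the selected samples.
They can be avoided by decreasing $\lambda$ gradually, as in Algorithm \ref{alg:continuation}.
Continuation of this kind is known to be effective for the LASSO and for nonconvex sparse estimation \citep{xiao2013proximal,wang2014optimal}.

\begin{algorithm}[H]
\caption{Continuation for SLTS}
    \label{alg:continuation}
    \begin{algorithmic}
    \STATE {\bfseries Input:} $\lambda_0>0$, an integer $K\ge0$, and $\omega\ge1$.
    \STATE Set $\theta^{(-1)}=0$ and let $\Lambda^{(-1)}$ index the $h$ smallest $|y_i|$.
    \FOR{$k=0,\ldots,K$}
    \STATE Set $\lambda_k=2^{-k}\lambda_0$.
    \STATE Find an $\omega$-stable pair $(\theta^{(k)},\Lambda^{(k)})$ for $\lambda_k$ with $F_{\lambda_k}(\theta^{(k)},\Lambda^{(k)})\le F_{\lambda_k}(\theta^{(k-1)},\Lambda^{(k-1)})$.
    \ENDFOR
    \end{algorithmic}
\end{algorithm}

For $\lambda>0$, the PGM does not increase $L$ and converges to a local minimizer of \eqref{problem:STRLS} \citep[Theorem 3.1]{yagishita2024fast}.
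When warm-started and run to its limit, it thus performs a stage of Algorithm \ref{alg:continuation} with $\omega=2$.
The PGM with the restart rule performs it with $\omega=1$, and so do C-steps with LASSO refits.

\begin{theorem}\label{thm:sparse}
Let $\omega\ge1$, $0\le\eps\le\bar\eps<\eps_\omega(\kappa)$, and $s\ge1$.
There are $C,C_1,C_2>0$, depending only on $\kappa$, $\omega$, $\bar\eps$, and the extreme eigenvalues of $\Sigma$, with the following property.
If $n\ge2$ and $n\ge C_2s\log(dn)$, then with probability at least $1-1/n$ the following hold simultaneously for all $\theta^*$ such that $\beta^*$ has at most $s$ nonzero entries, all $\sigma\ge0$, and all $\eps$-contaminated $y$.
\begin{enumerate}[(i)]
    \item Let $(\theta,\Lambda)$ be $\omega$-stable for some $\lambda>0$ with
    \begin{equation}\label{eq:certificate}
        \lambda\ge C_1\sqrt{\log(dn)}\,\max\big\{\|r_\Lambda(\theta)\|_2,\ \sigma\sqrt n\big\}.
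    \end{equation}
    Then $\|\theta-\theta^*\|\le C(\lambda\sqrt s/n+\sigma)$.
    If the pair is $1$-stable, then $\|\theta-\theta^*\|\le C(\lambda\sqrt s/n+\sigma\tilde\eps)$.
    \item If $\lambda_0\ge C_2\sqrt{T_h(y)\log(dn)}$ and $\lambda_K\ge C_2\sigma\sqrt{n\log(dn)}$, then the pair found in each stage $k$ of Algorithm \ref{alg:continuation} satisfies \eqref{eq:certificate} with $\lambda=\lambda_k$.
\end{enumerate}
\end{theorem}

For $\omega=1$, $\sigma>0$, and $\lambda_K$ of the smallest permitted order, the output satisfies
\[
    \|\theta^{(K)}-\theta^*\|\le C\sigma\bigg(\sqrt{\frac{s\log(dn)}{n}}+\eps\sqrt{\log\frac1\eps}\bigg),
\]
whichever local solutions are found along the way.
Condition \eqref{eq:certificate} compares the penalty with the residual norm, as in the square-root LASSO \citep{belloni2011square}.
The critical fraction is again exact.
Above it, Theorem \ref{thm:above} (ii) gives a pair that satisfies \eqref{eq:certificate} with $\lambda$ of order $M\sqrt{n\log(dn)}$ and has error $M$.
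The bound in (i) would instead be of order $M\sqrt{\log(dn)/n}$.

\section{Numerical values of the critical fraction}\label{sec:values}
For the values of $h$ commonly used, the maximization in \eqref{eq:Gamma} can be solved explicitly.

\begin{proposition}\label{prop:formula}
Let $\omega\ge1$.
For $1/2\le\kappa\le3/4$, $\eps_\omega(\kappa)$ is the unique solution $\eps\in(0,0.1)$ of
\begin{equation}\label{eq:formula}
    \kappa-\eps=2a\{\varphi(a)+\omega\varphi(b)\},\qquad a=Q(\kappa-\eps),\quad b=Q(1-\eps).
\end{equation}
Moreover, $\eps_\omega(\kappa)\le1/8$ for every $\kappa\in[1/2,1)$.
\end{proposition}

\begin{proof}
We have $V(p)\coloneqq\int_0^pQ^2=p-2Q(p)\varphi(Q(p))$ and $\int_p^1Q=2\varphi(Q(p))$.
Since $Q$ is convex and $Q(0)=0$, we have $V(p)\le pQ(p)^2/3$, so $(\log V)'>3$.
On $[0.375,0.85]$, we have $(\log Q)'=1/(2Q\varphi(Q))<3$, because $2Q\varphi(Q)$ is unimodal and exceeds $0.34$ at both endpoints.
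In particular, $V/Q$ increases on this interval.

Let $\kappa\le3/4$ and $0<\eps\le0.1$, so that $m,p\in[0.4,0.85]$.
Put $S=\int_BQ$, so that the ratio in \eqref{eq:Gamma} is $SQ(p)/V(m)$.
A maximizer has $t_0+t_1+t_2=\eps$.
Moving mass from $t_0$ to $t_1$ lowers $p$ and $m$ at the same rate, which increases $Q(p)/V(m)$.
It changes $S$ at the rate $2Q(p-t_1)-Q(p)$, which is positive because $Q(p)\le e^{0.3}Q(p-t_1)$.
Hence $t_0=0$.

Moving mass from $t_1$ to $t_2$ now fixes $m$, lowers $\log Q(p)$ at a rate less than $3$, and raises $S$ at the rate
\[
    Q(1-t_2)-Q(\kappa-t_2)\ge Q(0.9)-Q(0.65)>0.7.
\]
As $S\le2\varphi(Q(0.9))<0.21$, the ratio increases.
Thus the maximizer is $(0,0,\eps)$, and $\omega\Gamma(\kappa,\eps)=1$ is the equation \eqref{eq:formula}.
It has a solution below $0.1$, since $V(0.65)/Q(0.65)<0.19<2\varphi(Q(0.9))$.

The last assertion is trivial for $\kappa\ge7/8$.
For $\kappa<7/8$, the choice $t=(0,0,1/8)$ gives $\Gamma(\kappa,1/8)>1$, because $V(3/4)/Q(3/4)<0.243<2\varphi(Q(7/8))$.
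\end{proof}

Table \ref{table:values} lists solutions of \eqref{eq:formula}.
The choice $\kappa=1/2$ maximizes the nominal breakdown point, and $\kappa=3/4$ is the choice made in \citep{alfons2013sparse,yagishita2024fast}.
In this range, the worst adversary corrupts the samples that are most extreme in one direction, as it does for the $\ell_1$ regression \citep{dwork2007price,karmalkar2019compressed}.

\begin{table}[H]
    \centering
    \caption{Nominal breakdown points and critical fractions, rounded to three decimals.}
    \begin{tabular}{c||c|c|c}
        & global minimizer & FAST-LTS & local minimizers of STRLS \\
        & $1-\kappa$ & $\eps_1(\kappa)$ & $\eps_2(\kappa)$ \\ \hline\hline
        $\kappa=1/2$ & 0.500 & 0.037 & 0.018 \\
        $\kappa=3/4$ & 0.250 & 0.088 & 0.045 \\
    \end{tabular}
    \label{table:values}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}
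We have determined the exact fraction of adversarial responses tolerated by the FAST-LTS and by local minimizers of the LTS and its trimmed-regularized reformulation.
For the SLTS, continuation and the restart rule give the PGM a nearly optimal statistical guarantee up to the same fraction as the FAST-LTS.

The results assume uncorrupted Gaussian covariates, and the constants other than the thresholds are not explicit.
Theorem \ref{thm:above} (iii) concerns large $d$; for small $d$, a few hundred starts usually include a clean elemental set.
It covers any rule for selecting among the starts, but not the optional intercept adjustment and nested subsampling of \citep{rousseeuw2006computing}.
The exact thresholds for other covariate distributions and for trimmed likelihoods remain to be found.

\appendix

\vspace{2em}
{\LARGE\bf\noindent Appendix}

\section{Proofs}\label{sec:proofs}
The distance between two laws on $\R$ is the bounded Lipschitz distance, that is, the largest difference between the integrals of a $1$-Lipschitz function bounded by one.
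The empirical law of a vector is the uniform distribution on its entries.
We use Bernstein's inequality, net arguments, and the standard norm bounds for Gaussian matrices as in \citep{vershynin2018high}.

We also use the following form of Talagrand's comparison theorem \citep[Theorem 4.1]{liaw2017simple}.
Let $T$ be a bounded subset of a Euclidean space with Gaussian width $\mathrm{w}(T)$.
If a process on $T$ has sub-Gaussian increments $\|\Delta(w)-\Delta(w')\|_{\psi_2}\le H\|w-w'\|$, then with probability at least $1-e^{-x^2}$,
\begin{equation}\label{eq:talagrand}
    \sup_{w,w'\in T}|\Delta(w)-\Delta(w')|\le CH\{\mathrm{w}(T)+x\,\mathrm{diam}(T)\}.
\end{equation}

\subsection{Proofs of Theorems \ref{thm:below} and \ref{thm:sparse}}
The first lemma shows that an error in the intercept does not help the adversary.
Its proof is the usual sign-change argument for the star order of distributions.

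\begin{lemma}\label{lemma:star}
Let $|b|\le1$, and let $q$ be the quantile function of the absolute value of $N(b,1-b^2)$.
Then $q/Q$ is nonincreasing on $(0,1)$.
\end{lemma}

\begin{proof}
The cases $b=0$ and $|b|=1$ are clear.
Otherwise, after scaling, $q$ corresponds to the density $f(x)=2\varphi(x)e^{-a^2/2}\cosh(ax)$ on $(0,\infty)$ for some $a>0$.
For $\gamma>0$, let $f_\gamma$ be the density with quantile function $\gamma Q$.
Since $\tanh(x)/x$ is decreasing, $\log(f/f_\gamma)$ is a strictly concave function of $x^2$.
Hence the signs of $f-f_\gamma$ occur in the order $-,+,-$, with some possibly absent.
The difference of the distribution functions vanishes at $0$ and $\infty$, so it never changes from positive to negative.
Therefore $q-\gamma Q$ never changes from negative to positive.
This holds for every $\gamma$, which proves the claim.
\end{proof}

The critical fraction enters through the following deterministic statement.

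\begin{lemma}\label{lemma:deterministic}
Let $\bar\eps<\eps_\omega(\kappa)$ and $H>0$.
There are $\zeta,c>0$ and $n_0$ such that the following holds for $n\ge n_0$.
Suppose that $a\in\R^n$ satisfies $\|a\|_2^2\le Hn$, and that its empirical law is within $\zeta$ of $N(b,1-b^2)$ for some $|b|\le1$.
If $|O|\le\bar\eps n$, $\sum_{i\notin O}(r_i-a_i)^2\le\zeta^2n$, and $\Lambda$ is $\omega$-admissible for $r$, then $\sum_{i\in\Lambda}r_ia_i\ge cn$.
\end{lemma}

\begin{proof}
Otherwise, there is a sequence of such data with $n\to\infty$, $\zeta\to0$, and $\limsup n^{-1}\sum_{i\in\Lambda}r_ia_i\le0$.
We may assume that $b$ converges, and we let $q$ be as in Lemma \ref{lemma:star} for its limit.
Put $v_i=|r_i|$ for $i\notin O$ and $v_i=|a_i|$ for $i\in O$, and relabel so that $v_1\le\cdots\le v_n$.
The empirical laws of $v$ converge weakly to the law with quantile function $q$, and their second moments are bounded.
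Their quantile functions thus converge to $q$ locally uniformly on $(0,1)$ and in $L^1$.

Let $k=|\Lambda\cap O|$, and let $j$ be the $(h-k+1)$th clean index, which exists since $\bar\eps<1-\kappa$.
The set $\Lambda$ has only $h-k$ clean indices, so some clean index not exceeding $j$ lies outside it.
By admissibility, $\max_{i\in\Lambda}|r_i|\le\omega v_j$.
Let $k_0$ count the indices of $O\setminus\Lambda$ below $j$, and let $k_1$ and $k_2$ count those of $O\cap\Lambda$ below and above $j$.
Then $k=k_1+k_2$ and $j=h+k_0-k_2+1$.
Since $\sum_{i\in\Lambda\setminus O}r_i(a_i-r_i)=o(n)$, we obtain
\[
    \sum_{i\in\Lambda}r_ia_i\ge\sum_{i\le h-k}v_i^2-\omega v_j\bigg(\sum_{j-k_1\le i<j}v_i+\sum_{i>n-k_2}v_i\bigg)-o(n).
\]
Along a subsequence, $k_l/n\to t_l$ with $t_0+t_1+t_2\le\bar\eps$.
In the notation \eqref{eq:pmB}, the right-hand side divided by $n$ tends to
\[
    \int_0^mq^2-\omega q(p)\int_Bq.
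\]
Let $\gamma=q(m)/Q(m)>0$.
Lemma \ref{lemma:star} gives $q\ge\gamma Q$ on $(0,m]$ and $q\le\gamma Q$ on $[m,1)$.
Since $p\ge m$ and $B\subset[m,1]$, the limit is at least $\gamma^2\{1-\omega\Gamma(\kappa,\bar\eps)\}\int_0^mQ^2>0$.
This is a contradiction.
\end{proof}

To treat both theorems at once, define
\begin{align*}
    \delta&=\sqrt{(d+\log n)/n}, & W(u)&=\delta\|u\| && \mbox{for Theorem \ref{thm:below}},\\
    \delta&=\sqrt{\log(dn)/n}, & W(u)&=\delta\|u\|_1 && \mbox{for Theorem \ref{thm:sparse}}.
\end{align*}
By the assumptions on $n$, we may take $\delta$ as small and $n$ as large as needed.
We regard the noise as one more covariate.
For $w=(w_e,u)\in\R\times\R^{d+1}$, let
\[
    \Xi w=w_ee+Zu,\qquad \|w\|^2=w_e^2+\|u\|^2,\qquad W(w)=\delta|w_e|+W(u),
\]
and let $\Delta_f(w)=n^{-1}\sum_i\{f((\Xi w)_i)-\E f((\Xi w)_i)\}$.

\begin{lemma}\label{lemma:gaussian}
The following assertions hold.
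\begin{enumerate}[(i)]
    \item Fix a $1$-Lipschitz function $f$, a vector $w^\circ$, and $R>0$.
    With probability at least $1-n^{-5}$,
    \[
        \sup_{W(w)\le R}|\Delta_f(w^\circ+w)-\Delta_f(w^\circ)|\le CR.
    \]
    \item With probability at least $1-e^{-n}$, $\|\Xi w\|_2\le C\sqrt n(\|w\|+W(w))$ for all $w$.
    \item For each $\zeta>0$, there are $\rho,C_\zeta>0$ such that, with probability at least $1-C_\zeta n^{-5}$, the empirical law of $\Xi w$ is within $\zeta$ of $N(u_0,1-u_0^2)$ whenever $\|w\|=1$ and $W(w)\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
With respect to $\|\cdot\|$, the set $\{W\le R\}$ has Gaussian width at most $CR\sqrt n$ and diameter at most $CR\sqrt{n/\log n}$.
The variables $f((\Xi w)_i)-f((\Xi w')_i)$ are independent and have $\psi_2$ norm at most $C\|w-w'\|$.
Thus \eqref{eq:talagrand} applies with $H=C/\sqrt n$ and $x^2=5\log n$, which gives (i).

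By homogeneity, it suffices to prove (ii) on $\{\|w\|\le1,\ W(w)\le1\}$.
The intercept contributes at most $\sqrt n$.
The supremum of the remaining part has expectation at most $C\sqrt n$ by Chevet's inequality, and Gaussian concentration gives (ii).

For (iii), take $\rho\le1$.
By (ii), both laws have bounded second moments, so they put mass at most $\zeta/8$ outside a fixed interval.
On this interval, the test functions have a finite $\zeta/8$-net in the uniform norm.
Apply (i) to each member of the net with $w^\circ=0$ and $R=\rho$, where $C\rho\le\zeta/4$.
\end{proof}

For $\theta$ and a set $\Lambda$ that is $\omega$-admissible for $r=r(\theta)$, we write
\[
    u=\theta^*-\theta,\qquad \nu=\frac{\|r_\Lambda\|_2}{\sqrt n},\qquad \tau=\max_{i\in\Lambda}|r_i|,\qquad D=\frac1n\sum_{i\in\Lambda}r_iz_i^\top u.
\]
Note that $r_i=\sigma e_i+z_i^\top u$ for clean $i$.

\begin{lemma}\label{lemma:estimates}
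Let $\eps\le\bar\eps<\eps_\omega(\kappa)$.
There are constants $\rho_0\in(0,1]$ and $\rho_1\in(0,\rho_0/2]$ such that, for small enough $\delta$, the following hold with probability at least $1-1/n$ for all $\theta^*$, $\sigma$, $y$, $\theta$, and $\Lambda$ as above.
\begin{enumerate}[(i)]
    \item $\nu\le\tau\le C(\sigma+\|u\|+W(u))$ and $|D|\le C\nu(\|u\|+W(u))$.
    \item If $\sigma+W(u)\le\rho_0\|u\|$, then $D\ge c\|u\|^2$.
    \item $\|u\|\le C(\nu+\sigma+W(u))$.
    \item If $\Lambda$ is $1$-admissible, $\|u\|\le2\sigma/\rho_0$, and $W(u)\le\rho_1\|u\|$, then
    \[
        D\ge c\|u\|^2-C\sigma\big(W(u)+\tilde\eps\|u\|+\sigma/n\big).
    \]
\end{enumerate}
\end{lemma}

\begin{proof}
We use $O(n\log n)$ events from Lemma \ref{lemma:gaussian}, so the total failure probability is at most $1/n$.

(i) At least $(1-\kappa-\bar\eps)n$ clean indices lie outside $\Lambda$, and each has $|\sigma e_j+z_j^\top u|\ge\tau/\omega$.
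Lemma \ref{lemma:gaussian} (ii) then bounds $\tau$.
Together with the Cauchy--Schwarz inequality, it also bounds $|D|$.

(ii) For $u\ne0$, apply Lemma \ref{lemma:deterministic} to $Zu/\|u\|$ and $r/\|u\|$.
Its assumptions follow from Lemma \ref{lemma:gaussian} (ii) and (iii) if $\rho_0$ is small.

(iii) This is immediate if the condition in (ii) fails, and follows from (i) and (ii) otherwise.

(iv) If $\sigma=0$, then $u=0$, so we may rescale to $\sigma=1$.
By (i), $\tau\le C$.
Let $w=(1,u)/\|(1,u)\|$.
Then $W(w)\le\delta+\rho_1$, and the Gaussian law of $(\Xi w)_i$ has variance at least $(1+4/\rho_0^2)^{-1}$, hence a bounded density.
At least $(\kappa-\bar\eps)n-1$ entries of $\Xi w$ lie in $[-\tau,\tau]$.
Lemma \ref{lemma:gaussian} (iii) with a sufficiently small $\zeta$ therefore gives $\tau\ge c$, provided that $\delta$ and $\rho_1$ are small.

Let $a=Zu$ and $f_\tau(x)=\min\{x^2,\tau^2\}$.
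For $0<t\le1$ and every $i$,
\begin{equation}\label{eq:semiconcave}
    f_\tau(e_i+(1+t)a_i)-f_\tau(e_i+a_i)\le2tr_ia_i1_{\{i\in\Lambda\}}+t^2a_i^2+4t\tau|a_i|1_{\{i\in O\}}.
\end{equation}
Indeed, for clean $i\in\Lambda$, the left-hand side is at most $(r_i+ta_i)^2-r_i^2$.
For clean $i\notin\Lambda$, it is nonpositive, because $1$-admissibility gives $|r_i|\ge\tau$.
For $i\in O$, we use that $f_\tau$ is $2\tau$-Lipschitz and that $|r_i|\le\tau$ on $\Lambda$.

We next bound the expectation of the left-hand side for deterministic $u$ and $\tau\in[c,C]$.
The variable $G=e_1+z_1^\top u$ has law $N(u_0,v)$ with $v=1+\bar u^\top\Sigma\bar u$, and $\E[z_1^\top u\mid G]=\{(v-1)G+u_0\}/v$.
Moreover,
\[
    u_0\E\big[G1_{\{|G|\le\tau\}}\big]=\frac{2}{\sqrt{2\pi v}}\int_0^\tau u_0x\sinh(u_0x/v)\,e^{-(x^2+u_0^2)/(2v)}\,dx.
\]
For $\|u\|\le4/\rho_0$, this is at least $cu_0^2$, and $\E[G^21_{\{|G|\le\tau\}}]\ge c$.
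Hence $\E[G1_{\{|G|\le\tau\}}z_1^\top u]\ge c\|u\|^2$ in this range.
Integrating along the segment from $u$ to $(1+t)u$ shows that the left-hand side of \eqref{eq:semiconcave} has expectation at least $2ct\|u\|^2$.

Apply Lemma \ref{lemma:gaussian} (i) with $w^\circ=(1,0)$ to $f_\tau/(2\tau)$, for $\tau$ in a grid of mesh $1/n$ in $[c,C]$ and for dyadic $R\in[1/n,C]$.
Since $f_\tau$ is $C$-Lipschitz in $\tau$, the average of the left-hand side of \eqref{eq:semiconcave} is at least
\[
    2ct\|u\|^2-C(W(u)+1/n),
\]
uniformly in the relevant $u$ and $\tau$.

It remains to bound the outlier term, which is absent if $\eps=0$.
Suppose first that $\|u\|=1$, and let $\ell=1+\sqrt{2\log(1/\eps)}$ and $f(x)=\max\{|x|-\ell,0\}$.
Then $\E f(z_1^\top u)\le\eps$.
Lemma \ref{lemma:gaussian} (i), with $w^\circ=0$ and dyadic $R\in[1/n,1]$, gives
\[
    \frac1n\sum_{i\in O}|a_i|\le\eps\ell+\frac1n\sum_if(a_i)\le C(\tilde\eps+W(u)).
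\]
By homogeneity, the bound for general $u$ is $C(\tilde\eps\|u\|+W(u))$.
Finally, $\|a\|_2^2\le Cn\|u\|^2$.
Averaging \eqref{eq:semiconcave} and fixing a sufficiently small constant $t$ proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
We work on the event of Lemma \ref{lemma:estimates} and assume $\delta\le\rho_1$.
At a stable pair, the normal equations give $D=0$.
If $\|u\|>2\sigma/\rho_0$, Lemma \ref{lemma:estimates} (ii) gives $D>0$, so (i) holds.
For a $1$-stable pair, Lemma \ref{lemma:estimates} (iv) gives $c\|u\|^2\le C\sigma(\delta+\tilde\eps)\|u\|+C\sigma^2/n$, which proves (ii).

For (iii), the quantity $n\nu^2=T_h(r(\theta))$ does not increase under a C-step.
If $\|u\|>2\sigma/\rho_0$, the refit on $\Lambda$ is at least as good as an exact line search in the direction $u$.
It therefore lowers $n\nu^2$ by at least
\[
    \frac{(nD)^2}{\|Z_\Lambda u\|_2^2}\ge cn\|u\|^2\ge c'n\nu^2,
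\]
where we used Lemma \ref{lemma:estimates} (i) and (ii).
If $\|u\|\le2\sigma/\rho_0$, then $\nu\le C\sigma$.
Thus $\nu^{(k)}\le(1-c)^k\nu^{(0)}+C\sigma$.
Lemma \ref{lemma:estimates} (i) and (iii) convert this into the claim, since $W(u)=\delta\|u\|$ can be absorbed for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
We again work on the event of Lemma \ref{lemma:estimates}.
The constants $C$ below do not depend on $C_1$ or $C_2$.
We choose $C_1$ first and $C_2$ afterwards.

(i) Let $\mu=2\lambda/n$, so that \eqref{eq:certificate} reads $\mu\ge2C_1\delta\max\{\nu,\sigma\}$.
Optimality of $\theta$ gives $Z_\Lambda^\top r_\Lambda=2\lambda(0,\xi)$ for a subgradient $\xi$ of $\|\cdot\|_1$ at $\beta$.
By the sparsity of $\beta^*$,
\begin{equation}\label{eq:basic}
    D\le\mu(\|\beta^*\|_1-\|\beta\|_1)\le\mu\big(C\sqrt s\|u\|-\|u\|_1\big).
\end{equation}
Together with Lemma \ref{lemma:estimates} (i), this yields
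\[
    \mu\|u\|_1\le C(\mu\sqrt s+\nu)\|u\|+C\delta\nu\|u\|_1.
\]
For large $C_1$ and $C_2$, it follows that $W(u)\le C(\delta\sqrt s+1/C_1)\|u\|\le\rho_1\|u\|$.

If $\|u\|>2\sigma/\rho_0$, Lemma \ref{lemma:estimates} (ii) and \eqref{eq:basic} give $\|u\|\le C\mu\sqrt s$, which implies both bounds.
Otherwise, the first bound is trivial.
For a $1$-stable pair, Lemma \ref{lemma:estimates} (iv) applies, and its term $C\sigma\delta\|u\|_1$ is absorbed by $-\mu\|u\|_1$ in \eqref{eq:basic}.
Hence $c\|u\|^2\le C(\mu\sqrt s+\sigma\tilde\eps)\|u\|+C\sigma^2/n$.
The second bound follows because $\sigma/\sqrt n\le\mu$.

(ii) The part of \eqref{eq:certificate} involving $\sigma$ holds at every stage if $C_2\ge C_1$.
For $k=0$, the descent condition gives $\|r_\Lambda\|_2^2\le T_h(y)$, so \eqref{eq:certificate} holds.

Suppose that it holds at stage $k-1$, and mark the quantities of that stage with a prime.
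Let $\mu=2\lambda_k/n$ and $R=\sigma+\mu\sqrt s$.
The proof of (i) gives $W(u')\le\|u'\|\le CR$.
Lemma \ref{lemma:estimates} (i) and \eqref{eq:basic} then give
\[
    \nu'\le CR,\qquad 2\mu(\|\beta'\|_1-\|\beta^*\|_1)\le-D'\le CR^2.
\]
The descent condition at stage $k$ is $\nu^2+2\mu\|\beta\|_1\le\nu'^2+2\mu\|\beta'\|_1$.
Using the second inequality of \eqref{eq:basic} and then Lemma \ref{lemma:estimates} (iii), we obtain
\[
    \nu^2+2\mu\|u\|_1\le CR^2+C\mu\sqrt s\|u\|\le CR^2+CR\nu+C\delta\sqrt s\,\mu\|u\|_1.
\]
Since $\delta\sqrt s\le C_2^{-1/2}$, the last term is absorbed, and $\nu\le CR$.
Therefore $\delta\nu\le C(C_2^{-1}+C_2^{-1/2})\mu$, which is at most $\mu/(2C_1)$ for large $C_2$.
This completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}
We first construct the contamination at the population level.

\begin{lemma}\label{lemma:construction}
Let $\eps_\omega(\kappa)<\eps<1-\kappa$ and $g\sim N(0,1)$.
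There are an odd function $Y$, symmetric sets $\mathcal B\subset\mathcal K\subset\R$, and numbers $0<a_-<\omega a_+$ with the following properties.
\begin{enumerate}[(i)]
    \item $\Pr(Y(g)\ne g)<\eps$, $|Y(x)|\le C+|x|$, and $Y$ is not almost everywhere affine.
    \item $\Pr(g\in\mathcal K)=\kappa$ and $0<\Pr(g\in\mathcal B)<\kappa$.
    On $\mathcal B$, we have $Y(x)\ne x$, and $\mathcal K\setminus\mathcal B$ is bounded.
    \item $|Y|\le a_-$ on $\mathcal K$, and $|Y|\ge a_+$ outside $\mathcal K$.
    \item $\E[gY(g)1_{\{g\in\mathcal K\}}]=\E[gY(g)]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By strict monotonicity of $\Gamma$ and continuity of the ratio in \eqref{eq:Gamma}, there is $t$ with $t_0>0$ and $t_0+t_1+t_2<\eps$ for which
\[
    y_B\coloneqq\int_0^mQ^2\Big/\int_BQ<\omega Q(p).
\]
Let $U(x)=Q^{-1}(|x|)$, and split $(m,p-t_1)$, which has length $t_0$, into two intervals $J_1$ and $J_2$ of equal length.
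Define
\[
    Y(x)=
    \begin{cases}
        -y_B\,\sign(x), &U(x)\in B,\\
        H_1\,\sign(x), &U(x)\in J_1,\\
        -H_2\,\sign(x), &U(x)\in J_2,\\
        x, &\mbox{otherwise},
    \end{cases}
\]
where $H_2\int_{J_2}Q=H_1\int_{J_1}Q+\int_p^{1-t_2}Q^2$ and $H_1$ is so large that $H_1,H_2\ge Q(p)$.
Set $\mathcal B=\{U\in B\}$, $\mathcal K=\{U\in[0,m]\cup B\}$, $a_-=\max\{Q(m),y_B\}$, and $a_+=Q(p)$.
Since $m<p$, we have $a_-<\omega a_+$.
Properties (i)--(iii) follow because $U(g)$ is uniform on $(0,1)$.
The choices of $y_B$ and $H_2$ make the expectation of $gY(g)$ vanish on $\mathcal K$ and on its complement, respectively.
\end{proof}

We also need a lower bound on submatrices of $Z$.
The probability that $N(b,1-b^2)$ lies in $[-x,x]$ tends to zero as $x\to0$, uniformly in $|b|\le1$.
Lemma \ref{lemma:gaussian} (iii), with $W(u)=\delta\|u\|$, therefore implies the following for $\Sigma=I$ and any fixed $c_1>0$.
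If $n\ge Cd$, then with probability at least $1-C/n$,
\begin{equation}\label{eq:small-ball}
    \sqrt n\|Z_Au\|_2\ge\|Z_Au\|_1\ge cn\|u\|_2 \qquad\mbox{for all $u$ and all $A$ with $|A|\ge c_1n$}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Rescale so that $M=1$ and $\sigma\le1/n$.
We may assume that $n$ is large.
Write $Z=(\bm1,g,\tilde X)$, where $g$ is now the first column of $X$, and put $y_i^\circ=Y(g_i)$ and $\Lambda^\circ=\{i\mid g_i\in\mathcal K\}$.
Replace the $i$th response by $y_i^\circ$ whenever $Y(g_i)\ne g_i$.
With probability at least $1-Ce^{-cn}$, at most $(\eps-c)n$ responses are replaced, and
\begin{equation}\label{eq:norms}
    \|y-y^\circ\|_2\le2/\sqrt n,\qquad \|y\|_2+\|g\|_2\le C\sqrt n.
\end{equation}
On the exceptional events where a construction would exceed the budget $\eps n$, the adversary changes nothing.

\medskip\noindent
\emph{Proof of (i) and (ii).}
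The estimates in this part hold with probability at least $1-C/n$.
We have $\big||\Lambda^\circ|-h\big|\le C\sqrt{n\log n}$.
If $\Lambda^\circ$ is too large, remove indices with $g_i\in\mathcal K\setminus\mathcal B$ and set their responses to $a_+$.
If it is too small, add indices and set their responses to zero.
These choices can be made from $g$ alone.
We obtain a set $\Lambda$ of size $h$ with
\begin{equation}\label{eq:gap}
    \max_{i\in\Lambda}|y_i|\le a_-+2/\sqrt n,\qquad \min_{j\notin\Lambda}|y_j|\ge a_+-2/\sqrt n.
\end{equation}
It contains the set of outliers $A=\{i\mid g_i\in\mathcal B\}$, and $|A|\ge cn$.
Since $Y$ is odd and satisfies Lemma \ref{lemma:construction} (iv), both $\sum_{i\in\Lambda}y_i$ and $\sum_{i\in\Lambda}g_iy_i$ are $O(\sqrt{n\log n})$.
Given $(g,e)$, the other entries of $Z_\Lambda^\top y_\Lambda$ are independent centered Gaussians with variance $\|y_\Lambda\|_2^2\le Cn$.

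For (i), it follows that $\|Z_\Lambda^\top y_\Lambda\|_2\le C\sqrt{n(d+\log n)}$.
The convex set $Z_A^\top[-1,1]^A$ has support function $\|Z_Au\|_1$, so by \eqref{eq:small-ball} it contains the ball of radius $cn$.
Changing each response in $A$ by at most $C\sqrt{(d+\log n)/n}$ thus achieves $Z_\Lambda^\top y_\Lambda=0$.
Then $\theta=0$ minimizes $F_0(\cdot,\Lambda)$.
By \eqref{eq:gap} and $a_-<\omega a_+$, the pair is strictly $\omega$-stable when $n\ge Cd$.

For (ii), we instead subtract $|A|^{-1}\sum_{i\in\Lambda}y_i=O(\sqrt{\log n/n})$ from each response in $A$.
The responses still depend only on $(g,e)$, and now $\sum_{i\in\Lambda}y_i=0$ and $\|X_\Lambda^\top y_\Lambda\|_\infty\le C\sqrt{n\log(dn)}$.
Hence $\theta=0$ minimizes $F_\lambda(\cdot,\Lambda)$ for all the stated $\lambda$, and strict stability follows in the same way.

\medskip\noindent
\emph{Proof of (iii).}
We use the responses as they were before the modifications for (i) and (ii).
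Now $a_-<a_+$, and we may assume that $d$ is large.
Let $\gamma>0$ be a small constant, fixed in Step 2, and assume that $n/d$ is large in terms of $\gamma$.
The Gaussian norm bound and a union bound over subsets show that, with probability at least $1-Ce^{-cn}$, the spectral norms satisfy $\|Z\|_2\le C\sqrt n$ and
\begin{equation}\label{eq:small-sets}
    \|Z_A\|_2^2\le Cn\gamma\log(1/\gamma) \qquad\mbox{for all $A$ with $|A|\le\gamma n$}.
\end{equation}
The constants in these two norm bounds do not depend on $\gamma$.

\emph{Step 1: a criterion for one C-step.}
Call $\Lambda'\subset[n]$ \emph{balanced} if
\[
    \big||\Lambda'|-h\big|\le\gamma n/2 \quad\mbox{and}\quad \|Z_{\Lambda'}^\top y_{\Lambda'}\|_2\le\gamma n.
\]
Suppose that some level set $\Lambda''=\{i\mid|r_i(\theta)|\le a\}$ differs from a balanced set $\Lambda'$ in at most $\gamma n/4$ indices.
We claim that the result $\theta^+$ of a C-step from $\theta$ satisfies
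\begin{equation}\label{eq:one-step}
    \|\theta^+\|_2\le C\gamma\log(1/\gamma),
\end{equation}
with $C$ independent of $\gamma$.

Let $\Lambda$ be the set selected by the C-step.
One of $\Lambda$ and $\Lambda''$ contains the other, so they differ in $\big|h-|\Lambda''|\big|\le3\gamma n/4$ indices.
Hence $\Lambda$ and $\Lambda'$ differ in at most $\gamma n$ indices.
For $|A|\le\gamma n$, Lemma \ref{lemma:construction} (i) and \eqref{eq:norms} give $\|y_A\|_2\le C\sqrt{\gamma n}+\|Z_A\|_2+1$.
Applying this and \eqref{eq:small-sets} to $\Lambda\setminus\Lambda'$ and $\Lambda'\setminus\Lambda$ yields $\|Z_\Lambda^\top y_\Lambda\|_2\le Cn\gamma\log(1/\gamma)$.
By \eqref{eq:small-ball}, the smallest eigenvalue of $Z_\Lambda^\top Z_\Lambda$ is at least $cn$, which proves \eqref{eq:one-step}.

\emph{Step 2: an invariant ball.}
The vectors $y_i^\circ z_i1_{\{g_i\in\mathcal K\}}$ are independent and centered, with uniformly sub-exponential one-dimensional marginals.
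Bernstein's inequality, a net of the unit sphere, and \eqref{eq:norms} show that $\Lambda^\circ$ is balanced with probability at least $1-Ce^{-cn}$.

Take $a=(a_-+a_+)/2$.
An index on which $\Lambda''$ and $\Lambda^\circ$ differ has $|r_i(\theta)-y_i^\circ|\ge(a_+-a_-)/2$, so there are at most $C(n\|\theta\|_2^2+1)$ such indices.
Thus Step 1 applies whenever $\|\theta\|_2\le c_0\sqrt\gamma$, where $c_0$ does not depend on $\gamma$.
Fix $\gamma$ so small that the right-hand side of \eqref{eq:one-step} is at most $c_0\sqrt\gamma$ and $c_0\sqrt\gamma\le1/2$.
Then C-steps never leave the ball of radius $c_0\sqrt\gamma$ around zero, and every point of this ball has distance at least $1/2$ from $\theta^*$.

\emph{Step 3: an elemental fit is long.}
Fix $E\subset[n]$ with $|E|=d+1$, and write $\theta_E=Z_E^{-1}y_E=(b_0,b_1,w)$ with $w\in\R^{d-1}$.
Put
\[
    v=y_E-b_0\bm1-b_1g_E=\tilde X_Ew.
\]
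The second moment matrix of $(Y(g_1),1,g_1)$ is positive definite by Lemma \ref{lemma:construction} (i).
Bernstein's inequality for its empirical version on $E$, together with \eqref{eq:norms}, gives $\|v\|_2^2\ge cd(1+b_0^2+b_1^2)$ with probability at least $1-Ce^{-cd}$.

The matrix $\tilde X_E$ is a $(d+1)\times(d-1)$ standard Gaussian matrix independent of $(g,y)$.
The vector $v$ is determined by $(g,y)$ and the range of $\tilde X_E$.
Given these, the coordinates of $v/\|v\|_2$ in the basis of left singular vectors are uniform on the sphere and independent of the singular values.
By rotational invariance, $\|w\|_2^2/\|v\|_2^2$ therefore has the law of a diagonal entry of $(\tilde X_E^\top\tilde X_E)^{-1}$.
The reciprocal of this entry is the squared distance from one column to the span of the other $d-2$ columns, which has law $\chi_3^2$.
Consequently, for any fixed $H\ge1$,
\begin{equation}\label{eq:long}
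    \|w\|_2^2\ge H^2(1+b_0^2+b_1^2)
\end{equation}
with probability at least $1-Ce^{-cd}$, where $c$ depends on $H$.

\emph{Step 4: the first C-step enters the ball.}
Condition on the samples in $E$, and assume \eqref{eq:long}.
For $i\notin E$, the variables $\xi_i=(\tilde Xw)_i/\|w\|_2$ are independent standard Gaussians, independent of $(g,e)$.
Let
\[
    \Lambda'=\{i\notin E\mid|\xi_i|\le Q(\kappa)\}.
\]
The vectors $y_i^\circ z_i1_{\{i\in\Lambda'\}}$ are centered, because $\E Y(g_i)=\E[g_iY(g_i)]=0$.
As in Step 2, $\Lambda'$ is balanced outside an event of probability $Ce^{-cn}$.

For $i\notin E$, we have
\[
    \frac{r_i(\theta_E)}{\|w\|_2}=-\xi_i+\frac{y_i-b_0-b_1g_i}{\|w\|_2}.
\]
By \eqref{eq:norms} and \eqref{eq:long}, the squares of the last terms sum to at most $Cn/H^2$, so at most $Cn/H$ of these terms exceed $H^{-1/2}$ in absolute value.
With probability at least $1-e^{-cn}$, at most $Cn/\sqrt H$ of the $|\xi_i|$ are within $H^{-1/2}$ of $Q(\kappa)$.
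The level set with $a=\|w\|_2Q(\kappa)$ thus differs from $\Lambda'$ in at most $d+1+Cn/\sqrt H$ indices.
This is at most $\gamma n/4$ when $H$ and $n/d$ are large.
By Step 1, the first C-step enters the invariant ball.

The events depending on $E$ fail with probability at most $Ce^{-c'd}$ for some $c'>0$.
A union bound over at most $e^{c'd/2}$ elemental sets completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inconsistent}}
\begin{proof}
Rescale so that $\sigma=1$, let $g_i$ be the first entry of $x_i$, and put $t=Q(\kappa)/4$.
For $b\ge0$, let
\[
    S_i(b)=e_i-bg_i-t\,\sign(g_i),
\]
and let $a(b)$ be the $\kappa$-quantile of $|S_1(b)|$.
A shift does not increase the standard Gaussian measure of a symmetric interval, so $a(b)\ge Q(\kappa)=4t$.
The function
\[
    J(b)=\E\big[(e_1-bg_1)g_11_{\{|S_1(b)|\le a(b)\}}\big]
\]
is continuous.
It satisfies $J(0)=\E|g_1|\cdot\E[e_11_{\{|e_1-t|\le a(0)\}}]>0$ and $J(b)\le1-b\int_0^\kappa Q^2$.
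Fix a zero $b>0$ of $J$, and set $a=a(b)$ and $\theta^\circ=\theta^*+(0,b,0,\ldots,0)$.

We have $r_i(\theta^\circ)=e_i-bg_i$.
The vectors $r_i(\theta^\circ)z_i1_{\{|S_i(b)|\le a\}}$ are centered, by the symmetry $(e_i,g_i)\mapsto(-e_i,-g_i)$, the choice of $b$, and the independence of the other covariates.
Let $\Lambda$ index the $h$ smallest $|S_i(b)|$.
It differs from $\{i\mid|S_i(b)|\le a\}$ in $O_P(\sqrt n)$ indices, and the $h$th smallest value tends to $a$ in probability.
Since $\max_i\|z_i\|_2=O_P(\sqrt{\log n})$, we get $Z_\Lambda^\top r_\Lambda(\theta^\circ)=O_P(\sqrt{n\log n})$.

By \eqref{eq:small-ball}, the least squares fit $\theta$ on $\Lambda$ satisfies $\theta-\theta^\circ=O_P(\sqrt{\log n/n})$, so $\|r(\theta)-r(\theta^\circ)\|_\infty=o_P(1)$.
Therefore
\[
    \max_{i\in\Lambda}|r_i(\theta)|\le a+t+o_P(1),\qquad \min_{j\notin\Lambda}|r_j(\theta)|\ge a-t-o_P(1).
\]
As $a+t<2(a-t)$, the pair $(\theta,\Lambda)$ is strictly $2$-stable with probability tending to one.
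It gives a local minimizer of \eqref{problem:STRLS} by Proposition \ref{prop:stable}, and $\|\beta-\beta^*\|_2\to b$ in probability.
\end{proof}

\end{document}
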